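# Online Learning in Networks with a Split Feasible Set: When Projections Cannot Help

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study distributed online convex optimization in which the feasible set is a Minkowski sum of private pieces, one for each of $n\ge2$ learners. Losses are convex and Lipschitz. Rates are worst case over the dimension, and are normalized by $n$, the Lipschitz constant and the diameter of the sum. Our main result is a lower bound that uses no oracle model. On every connected network, every randomized algorithm with messages of polynomial length has regret $\Omega(\min\{T^{3/4},n^{1/4}\sqrt T\})$, even if each learner knows its piece and has unlimited computing power. We match this bound on complete networks, where conditional gradient is therefore optimal among all such algorithms for $T\le n$. For $T\ge n$, we determine the minimax regret of every network of diameter $\Delta$ from its packing numbers, up to a factor $O(\sqrt{\log 2\Delta})$. Finally, when each learner can access its piece only by one linear optimization per round, the minimax regret of every network is $\Delta^{1/4}T^{3/4}$ up to a factor $O((\log 2\Delta)^{1/4})$, provided $T\ge\Delta(1+\ln\Delta)$.

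## 1. Introduction

The conditional gradient method (Frank & Wolfe, 1956; Jaggi, 2013) replaces projections by linear optimization. Its online version has regret $O(T^{3/4})$ (Hazan & Kale, 2012), whereas projections give $O(\sqrt T)$. Zhang et al. (2017) brought the method to networks. They viewed the slower rate as the cost of light local computation, and obtained a bound whose leading term worsens as the network becomes larger or less connected.

Both points are now better understood when all learners share one feasible set. The exponent $3/4$ is optimal for a single learner restricted to one linear oracle call per round (Aggarwal, 2026; Sinha, 2026; Weibel et al., 2026). These lower bounds cease to apply once the learner can project. Size and topology, in turn, can be removed from the leading term of the regret per learner (Wan et al., 2024).

In many networks, however, the feasible set is itself distributed. Each participant chooses a point under private constraints, and the losses depend on the sum of these points. This is the sharing problem (Boyd et al., 2011). Related online models were studied by Lee et al. (2015) and Li et al. (2022). Conditional gradient fits the problem well: a linear function is minimized over a sum of sets by minimizing it over each set, while projection does not decompose in this way. We ask how much is lost by staying projection-free here, and how the best regret depends on the network.

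We answer with three results, normalized as in the abstract. Let $N(r)$ be the largest number of nodes at pairwise distance at least $r$.

1. **With one linear step per round, topology enters the leading term** (Theorem 1). Regret $O(\Delta^{1/4}T^{3/4})$ is attainable on every network. For $T\ge\Delta(1+\ln\Delta)$ it is optimal up to a factor $O((\log2\Delta)^{1/4})$, even with unlimited messages.
2. **The rate $T^{3/4}$ can be forced by communication alone** (Theorem 2). For every $r\le\min\{\Delta,T\}$, every algorithm with messages of polynomial length has regret $\Omega(\sqrt{rT}\min\{N(r),T/r\}^{1/4})$, whatever it computes locally.
3. **Local projections help at longer horizons** (Theorem 3). For $T\ge n$, a primal-dual algorithm matches the second result on every network up to a factor $O(\sqrt{\log2\Delta})$. On complete networks its regret is $O(n^{1/4}\sqrt T)$. The standard bound for projected gradient descent on the product of the pieces is $O(\sqrt{nT})$.

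Earlier multi-round lower bounds for distributed convex optimization (Arjevani & Shamir, 2015; Scaman et al., 2018) confine the iterates to spans generated by local operations. Theorem 2 makes no such assumption. It embeds pointer jumping in the geometry of the pieces and uses round elimination (Nisan & Wigderson, 1993; Miltersen et al., 1998). As in Alon et al. (2015), the relevant input is hidden among locally indistinguishable copies.

Both of our lower bounds use a linear reward that changes by phases, together with a norm penalty. Aggarwal (2026) uses this form of loss for a single learner. Other borrowed ingredients are credited where they appear.

## 2. Preliminaries

This section defines the problem and the two computational models, and collects the tools that both algorithms use. Throughout, $c$ and $C$ are positive absolute constants, and $\mathbb B$ is the Euclidean unit ball.

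### 2.1. Distributed Online Convex Optimization with a Split Set

Let $G=(V,E)$ be a connected undirected graph with $n\ge2$ nodes and diameter $\Delta$. Learner $i$ holds a compact convex *piece* $\mathcal K_i\subset\mathbb R^d$ containing $0$. The feasible set $\mathcal K=\sum_i\mathcal K_i$ has diameter at most $D$.

In round $t$, learner $i$ computes and chooses $x_i(t)\in\mathcal K_i$. It then receives a convex $L$-Lipschitz loss $f_{t,i}:\mathbb R^d\to\mathbb R$ and sends one message to each neighbor. The joint decision is $x(t)=\sum_ix_i(t)$, and the regret is
$$R_T=\sum_{t=1}^T\sum_{j\in V}f_{t,j}(x(t))-\min_{x\in\mathcal K}\sum_{t=1}^T\sum_{j\in V}f_{t,j}(x).$$
The learners know $G,T,d,L,D$ and may share random bits. Their local rules are measurable and defined on all histories. Since $R_T/(nLD)$ is invariant under rescaling, we may choose convenient values of $L$ and $D$ in each proof.

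### 2.2. Two Models of Computation

In the **linear oracle model**, learner $i$ accesses $\mathcal K_i$ only through an exact linear optimization oracle with fixed tie-breaking, called at most once per round. Messages and all other computations are unrestricted.

In the **$b$-bit model**, learner $i$ knows $\mathcal K_i$ and may compute anything, but each message has $b$ bits.

For each $d$, take the infimum over algorithms of the supremum of $\mathbb E R_T/(nLD)$ over instances fixed in advance. Then take the supremum over $d$. We write $\mathcal R_{\rm lin}(G,T)$ and $\mathcal R_{\rm bit}(G,T)$ for the values in the two models. In the second we take $b=\lceil C_0d\log(2ndT)\rceil$, with $C_0$ a sufficiently large constant. All our bounds remain true for any larger polynomial $b$.

### 2.3. Packing Numbers, Summation and Blocks

Define
$$\Gamma=\max_{1\le r\le\Delta}r\sqrt{N(r)},\qquad \bar\Gamma=\sum_{k\ge0:\,2^k\le\Delta}2^k\sqrt{N(2^k)}.$$
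For integers $1\le r\le\Delta$ we have $2\le N(r)\le2n/r$. Indeed, the balls of radius $\lceil r/2\rceil-1$ around the points of a packing are disjoint, and each has at least $r/2$ nodes. Consequently,
$$\Delta/\sqrt2\le\bar\Gamma\le\min\{(1+\log_2\Delta)\Gamma,\ 5\sqrt{n\Delta}\}.\tag{1}$$

A *summation* makes the sum of one vector per node known to all nodes. It takes $2\Delta$ rounds, by passing partial sums up a breadth-first tree and the total back down.

We describe both algorithms with $L=D=1$ and exact messages. Section 5.2 treats rounding. Each algorithm divides time into $J=\lceil T/B\rceil$ blocks of length $B$. In block $k$ it plays a fixed joint decision $x_k$ that is known to every learner. Let $g_k$ be the sum over the block and over all learners of loss subgradients at $x_k$, divided by $nB$. Then $\|g_k\|\le1$, and convexity gives
$$R_T/n\le B\max_{x\in\mathcal K}\sum_{k=1}^J\langle g_k,x_k-x\rangle.\tag{2}$$
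We set $g_k=0$ for $k\notin\{1,\dots,J\}$. The bound $R_T/n\le T$ always holds.

## 3. Split Online Conditional Gradient

We first give a direct network implementation of online conditional gradient. We then show that it is nearly optimal in the linear oracle model, although its oracles are idle in most rounds.

### 3.1. Algorithm

**Algorithm 1** Split Online Conditional Gradient

1. Set $B=4\Delta$, $\sigma=J^{-1/2}$, $\eta=\sigma^{3/2}$, and $x_{i,1}=0$ for all $i$.
2. In block $k=1,\dots,J$, each learner $i$ does the following.
   - Play $x_{i,k}$ and collect subgradients at $x_k=\sum_ix_{i,k}$.
   - In the first $2\Delta$ rounds, obtain $g_{k-1}$ by summation.
   - Compute $v_{i,k}\in\arg\min_{v\in\mathcal K_i}\langle\eta\sum_{l<k}g_l+2x_k,v\rangle$.
   - In the last $2\Delta$ rounds, obtain $v_k=\sum_iv_{i,k}$ by summation.
   - Set $x_{i,k+1}=(1-\sigma)x_{i,k}+\sigma v_{i,k}$ and $x_{k+1}=(1-\sigma)x_k+\sigma v_k$.

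### 3.2. Analysis

**Theorem 1.** *The following hold on every connected network.*

*(a) Algorithm 1 has $R_T\le10nLD\,\Delta^{1/4}T^{3/4}$, with messages of $O(d\log(2ndT))$ bits.*

*(b) If $T\ge\Delta(1+\ln\Delta)$, then*
$$\mathcal R_{\rm lin}(G,T)\ge c\Big(\frac{\Delta}{1+\ln\Delta}\Big)^{1/4}T^{3/4}.$$

**Remark.** Part (b) holds even when all learners receive the same loss. The dependence on the diameter is thus caused by the split constraints alone.

The upper bound follows the analyses of Hazan & Kale (2012) and Zhang et al. (2017).

**Lemma 1.** *Algorithm 1 satisfies $\sum_k\langle g_k,x_k-x\rangle\le\frac72J^{3/4}$ for every $x\in\mathcal K$.*

*Proof.* Let $x_k^*$ minimize $F_k(x)=\eta\sum_{l<k}\langle g_l,x\rangle+\|x\|^2$ over $\mathcal K$, and put $h_k=F_k(x_k)-F_k(x_k^*)$. Then $h_1=0$ and $\|x_k-x_k^*\|^2\le h_k$.

The point $v_k$ minimizes $\langle\nabla F_k(x_k),\cdot\rangle$ over $\mathcal K$. Hence $F_k(x_{k+1})-F_k(x_k^*)\le(1-\sigma)h_k+\sigma^2$. Since $F_{k+1}=F_k+\eta\langle g_k,\cdot\rangle$, we obtain
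$$h_{k+1}-\eta\sqrt{h_{k+1}}\le(1-\sigma)h_k+\sigma^2.\tag{3}$$
If $h_k\le4\sigma$, the right side is at most $4\sigma-3\sigma^2$. If $h_{k+1}>4\sigma$, the left side exceeds $4\sigma-2\sigma^2$. By induction, $h_k\le4\sigma$ for all $k$.

The be-the-leader inequality gives $\sum_k\langle g_k,x_{k+1}^*-x\rangle\le1/\eta$. Also $\|x_{k+1}^*-x_k^*\|\le\eta/2$, because $x_k^*$ is the projection of $-\frac\eta2\sum_{l<k}g_l$ onto $\mathcal K$. The sum in the lemma is therefore at most $1/\eta+\eta J/2+2J\sqrt\sigma\le\frac72J^{3/4}$. □

For the lower bound, we add noise to the oracle answers. Two answers will have correlated noise only if neither can reach the other learner in time. We arrange this with discrete lines in the plane of positions and times. The overlap count is the one behind Córdoba's (1977) estimate for the Kakeya maximal function.

**Lemma 2.** *Let the vectors $u_{k,a}$ be orthonormal, and for $0\le i<m$ define*
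$$y_{i,t}=m^{-1/2}\sum_{k=0}^{m-1}u_{k,\;t-\lfloor ki/m\rfloor}.$$
*For fixed $i$, these vectors are orthonormal. For $i\ne i'$, we have $0\le\langle y_{i,t},y_{i',t'}\rangle\le3/|i-i'|$, and this inner product vanishes if $|t-t'|>|i-i'|$. For any times $t_i$ and numbers $a_i\in[0,1]$,*
$$\Big\|\frac1m\sum_ia_iy_{i,t_i}\Big\|^2\le\frac{7(1+\ln m)}m.$$

*Proof.* The inner product is the fraction of indices $k$ with $t-t'=\lfloor ki/m\rfloor-\lfloor ki'/m\rfloor$. For $i=i'$ this gives orthonormality. For $i\ne i'$ the equation forces $|k(i-i')/m-(t-t')|<1$. It therefore requires $|t-t'|\le|i-i'|$, and it has at most $2m/|i-i'|+1\le3m/|i-i'|$ solutions. Summing over pairs gives the last claim. □

**Proof of Theorem 1.** (a) The claim is trivial if $T<4\Delta$. Otherwise $J\le2T/B$, so (2) and Lemma 1 give $R_T/n\le9\Delta^{1/4}T^{3/4}$. Rounding adds at most $1$, as shown in Section 5.2.

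(b) *The instance.* Put
$$\lambda=\frac{\Delta}{1+\ln\Delta},\quad m=\lfloor\Delta/2\rfloor+1,\quad B=\lceil\sqrt{\lambda T}\rceil,\quad M=\lfloor T/B\rfloor,\quad S=MB.$$
Then $m\le B\le T$ and $S\ge T/2$. Choose *owners* $0,\dots,m-1$ at every second node of a shortest path of length $\Delta$. Owners $i$ and $i'$ are at distance $2|i-i'|$. All other pieces are $\{0\}$.

Split the coordinates into a signal half and a noise half, and let $P$ project onto the noise half. Draw two independent uniformly random orthonormal frames: $e_1,\dots,e_{M+1}$ in the signal half, and $(u_{k,a})_{0\le k<m,\,-m<a\le S}$ in the noise half. Let $j(t)=\lceil t/B\rceil$ and $\rho=1/(100T)$, and define
$$v_{i,t}=\sum_{j\le j(t)}e_j+\sqrt{2B}\,y_{i,t}\quad(t\le S),\qquad v_{i,S+1}=\sum_{j\le M+1}e_j,$$
$$\mathcal K_i=\frac1m\operatorname{conv}\Big(\rho\mathbb B\cup\{(1-\rho t)v_{i,t}:1\le t\le S+1\}\Big).$$
We write the oracle as a maximizer. It breaks ties in favor of the ball and then of the smallest index, and it answers the zero query with $0$.

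In round $t\le S$, every learner receives the 2-Lipschitz loss $f_t(x)=\|Px\|-\langle e_{j(t)},x\rangle$. Later losses are zero. By Lemma 2 and convexity, points of $\mathcal K$ have norm at most
$$\rho+\sqrt{M+1+28B/\lambda}\le8(T/\lambda)^{1/4}.$$
The comparator $(1-\rho(S+1))\sum_{j\le M+1}e_j\in\mathcal K$ has loss at most $-0.98$ in each round $t\le S$. Every feasible point has loss at least $-1$.

*Later vertices stay hidden.* We use the standard random-frame argument (see, e.g., Woodworth & Srebro, 2016). Consider a truncated game in which the oracles in round $t$ omit all indices above $t$. In this game, the query of owner $i$ in round $t$ is a function of the algorithm's randomness and the vectors
$$e_j\ \ (j\le j(t)),\qquad y_{i,t'}\ \ (t'<t),\qquad y_{i',t'}\ \ (i'\ne i,\ t'\le t-2|i-i'|).$$
Call $e_j$ with $j>j(t)$ and $y_{i,t'}$ with $t'\ge t$ *hidden* from this query. By Lemma 2, each hidden vector is orthogonal to all the listed ones. Given the listed vectors, it is thus uniform on the unit sphere of their orthogonal complement within its half. The same holds for the decision $x_i(t)$, with $y_{i,t}$ moved to the list.

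Put $\varepsilon=\rho^2/(10T)$. For large $d$, Chebyshev's inequality and a union bound show that the following event $\mathcal G$ has probability at least $1/2$: every query or decision $\xi$ of an owner satisfies $|\langle\xi,h\rangle|\le\varepsilon\|\xi\|$ for all $h$ hidden from it.

On $\mathcal G$, let $q$ be a query in round $t$, scaled to unit length, and let $t'>t$. Then $|\langle q,v_{i,t'}-v_{i,t}\rangle|\le4T\varepsilon<\rho^2$. If index $t'$ beats the ball, then $\langle q,v_{i,t'}\rangle>\rho$, and so
$$(1-\rho t)\langle q,v_{i,t}\rangle>(1-\rho t')\langle q,v_{i,t'}\rangle.$$
Thus index $t'$ is never the answer. By induction, the true and truncated games coincide on $\mathcal G$.

*The regret.* By feasibility, $mx_i(t)=z_i+\sum_{t'}p_{i,t'}v_{i,t'}$ with $\|z_i\|\le\rho$ and $p_{i,t'}\ge0$. This vector has norm at most $2\sqrt T$. On $\mathcal G$, taking its inner product with $y_{i,t'}$ or $e_{M+1}$ gives $p_{i,t'}\le2\rho$ for all $t'>t$. Put
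$$p=\frac1m\sum_i\ \sum_{t'\le t:\ j(t')=j(t)}p_{i,t'}.$$
Then $\langle e_{j(t)},x(t)\rangle\le p+\rho+2\rho T$.

The vectors $y_{i,t'}$ with $j(t')=j(t)$ involve at most $m(B+m)\le2mB$ of the $u_{k,a}$. In $x(t)-\frac1m\sum_iz_i$, the coefficients of these $u_{k,a}$ sum to at least $p\sqrt{2mB}$. Cauchy–Schwarz gives $\|Px(t)\|\ge p-\rho$.

Hence $f_t(x(t))\ge-0.04$ on $\mathcal G$, and the expected excess loss is at least $1/4$ in every round $t\le S$. Some fixed pair of frames therefore has $\mathbb ER_T\ge nT/8$. Dividing by $nLD=32n(T/\lambda)^{1/4}$ proves (b). □

## 4. A Lower Bound for Unlimited Local Computation

We now let every learner see its whole piece. Each piece will encode a large random tree with one planted path. Locally, the planted path looks like any other. A learner recognizes its next edge only from a correlation with the data of other learners.

### 4.1. Construction

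Fix $r\le\Delta$, an even number $m$ with $2\le m\le N(r)$, and integers $M,Q\ge1$ and $W\ge2$. Put $H=MQ$. Choose $m$ owners at pairwise distance at least $r$, and group them into pairs. All other pieces are $\{0\}$. Divide the first $rH$ rounds into $H$ *stages* of $r$ rounds, and divide the stages into $M$ *phases* of $Q$ stages.

Fix disjoint signal and noise coordinate blocks, each of dimension $d'=\lfloor d/2\rfloor$. Let $P$ project onto the noise block. Below, a *Gaussian* is a vector with law $\mathcal N(0,I/d')$ in the appropriate block.

Owner $i$ has a complete $W$-ary tree of depth $H$. In it we plant a uniformly random path $v_i(0),\dots,v_i(H)$ from the root to a leaf, independently for each owner. Every vertex $v$ has a signal label $e(v)$ and two noise labels $y(v),z(v)$.

Independently of the paths, draw independent Gaussians: signals $e_1,\dots,e_M$, noises $u_1,\dots,u_H$, and $H$ further noises for each pair of owners. One member $i$ of a pair calls the latter $w_{i,1},\dots,w_{i,H}$. Its partner $i'$ has $w_{i',s}=-w_{i,s}$. On the planted paths, set
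$$y(v_i(s-1))=\frac{w_{i,s}+u_s}{\sqrt2},\qquad z(v_i(s))=\frac{w_{i,s}-u_s}{\sqrt2},\qquad e\big(v_i((j-1)Q)\big)=e_j\tag{4}$$
for $1\le s\le H$ and $1\le j\le M$. All remaining labels are fresh independent Gaussians.

The piece $\mathcal K_i$ is the convex hull of $0$ and the points
$$\frac1m\Big[\sum_{j=1}^Me(v_{(j-1)Q})+\sqrt{2Q}\sum_{s=1}^H\big(y(v_{s-1})+z(v_s)\big)\Big],\tag{5}$$
one for each path $v_0,\dots,v_H$ from the root to a leaf of its tree. In phase $j$, every learner receives
$$f_t(x)=\|Px\|-\langle e_j,x\rangle.$$

The two noise labels in (4) are independent Gaussians. This gives the following property.

**(P)** For each $i$ and $s\ge1$, the labels on the planted path of $i$ at depths $\ge s$ are independent Gaussians. They are jointly independent of the collection consisting of all planted paths, the path labels of $i$ at depths $\le s-1$, and the path labels of all owners at depths $\le s-2$.

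### 4.2. Analysis

**Theorem 2.** *Let $1\le r\le\min\{\Delta,T\}$ be an integer, let $b\ge1$, and let $d\ge CT^7\log(2nbT)$. For every randomized algorithm in the $b$-bit model, there is a fixed instance in $\mathbb R^d$ with*
$$\mathbb ER_T\ge c\,nLD\sqrt{rT}\,\min\{N(r),T/r\}^{1/4}.$$
*Its pieces are polytopes, and all learners receive the same losses.*

**Remark.** (1) The choice $r=1$ gives $c\,nLD\min\{T^{3/4},n^{1/4}\sqrt T\}$ on every network. (2) The required dimension grows only logarithmically with $b$. For fixed $n$ and $T$, messages may thus have any length $2^{o(d)}$.

We first show that the owners discover their planted paths at a rate of at most one edge per stage.

**Lemma 3.** *Suppose that in each stage $s$ the owners simultaneously write $\ell$ bits each on a blackboard. The message of owner $i$ is a function of its labelled tree, its planted path down to depth $s-1$, and all earlier messages. If this message contains a guess of which child of $v_i(s-1)$ is $v_i(s)$, the guess is correct with probability at most $1/W+Hm\sqrt{\ell/W}$.*

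*Proof.* Let $\Theta$ consist of all planted paths and their labels, and let $\Theta_{<s}$ be its part at depths less than $s$. Let $Z_s$ consist of $\Theta$ and the labelled subtrees rooted at the vertices $v_i(s)$. Let $\Pi_s$ be the blackboard after stage $s$.

Call a law of $(Z_s,\Pi_s)$ *ideal* if $Z_s$ has its true marginal and the conditional law of $\Pi_s$ given $Z_s$ depends only on $\Theta_{<s}$. Under an ideal law, the child index of $v_i(s)$ is uniform and independent of $\Pi_s$. It therefore suffices to show that the true law is within total variation distance $sm\sqrt{\ell/W}$ of an ideal one. This is trivial for $s=0$. Assume it for $s-1$.

Given $Z_{s-1}$, the remaining labels of different owners are independent. The event $\{\Pi_{s-1}=\pi\}$ is the intersection, over owners $i$, of the events that $i$ writes its part of $\pi$ when reading $\pi$. Each such event involves the data of one owner only. Hence, given $(Z_{s-1},\Pi_{s-1})$, the messages $\mu_i$ of stage $s$ are independent, with laws of the form
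$$k_i(\,\cdot\mid U_i,S_{i,1},\dots,S_{i,W}).$$
Here $U_i$ consists of $\Pi_{s-1}$ and the planted path of $i$, with its labels, down to depth $s-1$. The $S_{i,a}$ are the labelled subtrees rooted at the children of $v_i(s-1)$. Where the conditioning event is null, define $k_i$ to output a fixed string.

Apply these same kernels to the ideal law for stage $s-1$. This does not increase the total variation distance, and we work under the resulting law from now on. Under it, $\Pi_{s-1}$ is generated from data at depths $\le s-2$. By (P), given $U_i$, the subtrees $S_{i,a}$ are independent with their prior laws. The index $a_i$ of the planted child is uniform and independent of them. Independence gives
$$\sum_{a=1}^WI(\mu_i;S_{i,a}\mid U_i)\le I(\mu_i;S_{i,1},\dots,S_{i,W}\mid U_i)\le\ell\ln2.$$
Let $p_i$ be the average of $k_i$ over all subtrees except $S_{i,a_i}$. Let $q_i$ be its average over all $W$ subtrees. Pinsker's and Jensen's inequalities give $\mathbb E\,d_{\rm TV}(p_i,q_i)\le\sqrt{\ell/W}$.

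Given $(Z_s,\Pi_{s-1})$, the subtrees of the unplanted children are still independent with their prior laws, also across owners. The new messages thus have conditional law $\bigotimes_ip_i$. Replacing it by $\bigotimes_iq_i$ costs at most $m\sqrt{\ell/W}$. Each $q_i$ depends only on $U_i$, which is a function of $(\Theta_{<s},\Pi_{s-1})$. The resulting law is therefore ideal for stage $s$. □

We next convert this ignorance into loss. A path that leaves the planted one at depth $s$ carries the uncancelled noise $u_s$. This noise is common to all owners, so it survives the sum.

**Lemma 4.** *Let $d\ge CH^7\log(2nbH)$, and put $\varrho^2=M+Q+8MQ^2/m$. For a suitable $W$, there is an event $\mathcal G$, depending only on the instance, on which the losses are 2-Lipschitz and $\operatorname{diam}\mathcal K\le3\varrho$. The point $x^*=\sum_je_j$ lies in $\mathcal K$, and every $b$-bit algorithm satisfies*
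$$\mathbb E\big[f_t(x(t))-f_t(x^*)\mid\mathcal G\big]\ge\tfrac14\qquad\text{for all }t\le rH.$$
*This holds even if $e_j$ is announced at the start of phase $j$.*

*Proof.* Let $\ell=rnb+\lceil\log_2W\rceil$. Choose $W\le(2nbH)^C$ such that $1/W+Hm\sqrt{\ell/W}\le1/4$.

*Geometry.* Call the independent Gaussians used in the construction *basic vectors*. There are at most $6nW^H$ of them. Every point of $\mathcal K$ is a combination of basic vectors whose coefficients have $\ell_1$ norm at most $M+4H\sqrt Q\le5H^{3/2}$.

Let $\mathcal G$ be the event that the Gram matrix of the basic vectors is entrywise within $1/(2500H^3)$ of the identity. An entry deviates by more than $\varepsilon\le1$ with probability at most $2e^{-cd'\varepsilon^2}$, so $\Pr(\mathcal G)\ge1/2$. We compute *formally* by treating the basic vectors as orthonormal. On $\mathcal G$, this changes inner products of such combinations by at most $0.01$, and norms by at most $0.1$.

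The *exit depth* of a path is the first $\tau$ with $v_\tau\ne v_i(\tau)$. For the planted path we set $\tau=H+1$. By (4), the point (5) has the following coefficients.

- On $u_s$, the coefficient is $\sqrt Q/m$ if $s=\tau$, and zero otherwise.
- On $e_j$, it is $1/m$ if $\tau>(j-1)Q$, and zero otherwise.

Choose a point (5), or $0$, for each owner, and add them. Formally, the signal part of the sum has norm at most $\sqrt M$. Its part along the $u_s$ has norm at most $\sqrt Q$. The remaining noise of one pair has norm at most $4\sqrt{QH}/m$, and it is orthogonal to that of the other pairs. The formal squared norm is thus at most $M+Q+8QH/m=\varrho^2$. By convexity, $\operatorname{diam}\mathcal K\le3\varrho$ on $\mathcal G$. The losses have Lipschitz constant at most $\sqrt{1+\|e_j\|^2}\le2$.

If all owners choose their planted paths, the noise cancels exactly within each pair. Hence $x^*\in\mathcal K$, and $f_t(x^*)\le-0.99$ on $\mathcal G$.

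*Loss in one round.* Fix a round $t$ in stage $s$ and phase $j$. Write each $x_i(t)$ as a convex combination of $0$ and the points (5), by a measurable rule that depends only on $x_i(t)$ and the labelled tree. Let $p_\tau$ be the weight of the paths with exit depth $\tau$, averaged over owners. Put
$$p=\sum_{(j-1)Q<\tau\le s}p_\tau,\qquad q=\sum_{\tau>s}p_\tau.$$
Formally, $\langle e_j,x(t)\rangle=p+q$. The sum defining $p$ has at most $Q$ terms, so formally
$$\|Px(t)\|^2\ge Q\sum_{(j-1)Q<\tau\le s}p_\tau^2\ge p^2.$$
On $\mathcal G$, we conclude that $f_t(x(t))-f_t(x^*)\ge3/4-q$.

*Communication.* It remains to show $\mathbb Eq\le1/4$, since then $\mathbb E[q\mid\mathcal G]\le1/2$. Fix the algorithm's randomness. Extend the algorithm to instances outside $\mathcal G$ by replacing any infeasible local decision with $0$. At the end of each stage, write on a blackboard everything that the owners sent during the stage. This is at most $rnb$ bits per owner.

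The other learners have no private input. Their messages are therefore determined by the losses and by what owners sent earlier. Moreover, a message sent by one owner in round $t'$ cannot affect what another owner decides or sends before round $t'+r$. Thus the actions of owner $i$ during stage $s$ are determined by its tree, the earlier blackboard, and the losses through stage $s$. These losses can be read from its planted path down to depth $s-1$. So the protocol has the form required in Lemma 3.

Let owner $i$ sample a path according to the weights in $x_i(t)$, using independent randomness that we also fix. It appends the path's child index at depth $s$ to its blackboard message, or an arbitrary index if it samples $0$. This guess is correct whenever the sampled path has exit depth greater than $s$. Lemma 3 bounds the expected weight of such paths by $1/4$. Averaging over owners gives $\mathbb Eq\le1/4$. □

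**Proof of Theorem 2.** Choose
$$m=2\lfloor N(r)/2\rfloor,\quad H_0=\lfloor T/r\rfloor,\quad Q=\big\lfloor\sqrt{\min\{m,H_0\}}\big\rfloor,\quad M=\lfloor H_0/Q\rfloor.$$
Then $Q\le M$ and $Q^2\le m$, so $\varrho^2\le10M$. Also $T/4\le rMQ\le T$. Use zero losses after round $rMQ$. By Lemma 4 and averaging, some fixed instance in $\mathcal G$ satisfies
$$\frac{\mathbb ER_T}{nLD}\ge\frac{rMQ}{24\varrho}\ge c\,rQ\sqrt M\ge\frac c2\sqrt{rQT},$$
where $L=2$ and $D=3\varrho$. Finally, $Q\ge\frac13\sqrt{\min\{N(r),T/r\}}$. □

## 5. Split Online Primal-Dual Learning

We now give an algorithm that uses local projections. Proposals flow up a weighted spanning tree, and prices enforce conservation of flow. The root's outflow slowly follows the gradients.

### 5.1. Algorithm

Put $\kappa=\lceil3\bar\Gamma\rceil$. By (1) and $\bar\Gamma\ge1$, we have $2\Delta\le\kappa\le4\bar\Gamma$. Lemma 5 below provides a spanning tree with root $o$ and weights $c_v>0$ such that
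$$c_o=1/\bar\Gamma,\qquad\sum_vc_v\le\kappa,\qquad\sum_{v\in\gamma}1/c_v\le\kappa\ \text{ for every tree path }\gamma\text{ starting at }o.\tag{6}$$
Write $\pi(v)$ for the parent of $v$. Node $v$ keeps a proposal $p_v\in\mathcal K_v$, a flow $\phi_v\in\mathbb B$ and a price $q_v\in\mathbb B$. For $w=(p,\phi)$, define the imbalance
$$(Aw)_v=p_v+\sum_{u:\,\pi(u)=v}\phi_u-\phi_v.$$
The updates below are primal-dual steps of Chambolle & Pock (2011). They continue across blocks without restarting.

**Algorithm 2** Split Online Primal-Dual Learning

1. Set $B=\kappa$, $\theta=\frac1{13}\sqrt{\kappa/T}$, $\alpha_v=\theta c_v$ and $\beta_v=3\alpha_v+2\sum_{u:\pi(u)=v}\alpha_u$. All variables are zero at times $t\le0$.
2. In round $t$ of block $k$, put $\hat q=2q^{t-1}-q^{t-2}$ and $\hat q_{\pi(o)}=g_{k-2}$. Node $v$ computes
$$p_v^t=\operatorname{proj}_{\mathcal K_v}(p_v^{t-1}-\alpha_v\hat q_v),$$
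$$\phi_v^t=\operatorname{proj}_{\mathbb B}\big(\phi_v^{t-1}-\alpha_v(\hat q_{\pi(v)}-\hat q_v)\big),$$
$$q_v^t=\operatorname{proj}_{\mathbb B}\big(q_v^{t-1}+(Aw^t)_v/\beta_v\big),$$
and sends $q_v^t$ to its tree neighbors.
3. Throughout block $k$, node $v$ plays the average of $p_v^t$ over block $k-2$.
4. During block $k$, the network obtains $g_{k-1}$ and $x_{k+1}$ by summation.

Both ends of a tree edge compute its flow from the prices, so flows need not be sent. Each message contains at most three vectors.

### 5.2. Analysis

**Theorem 3.** *On every connected network, Algorithm 2 has*
$$R_T\le53\,nLD\sqrt{\bar\Gamma T}.$$
*It uses one projection onto each piece per round, and messages of $O(d\log(2ndT))$ bits.*

We construct the tree by chaining over nets, in the manner of Dudley (1967).

**Lemma 5.** *There are a spanning tree and weights satisfying (6).*

*Proof.* Let $V_k$ be a maximal set of nodes at pairwise distance at least $2^k$. Then $V_0=V$. For the first $k$ with $2^k>\Delta$, the set $V_k$ is a single node $o$.

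For each $k$ with $2^k\le\Delta$, join every node of $V_k$ to $V_{k+1}$ by a path of length less than $2^{k+1}$. For each such path, add $N(2^k)^{-1/2}$ to the weight of each of its edges. The total weight is at most $2\bar\Gamma$.

Give each edge of positive weight a length equal to the reciprocal of its weight. Concatenating the paths joins any node to $o$ by a walk of length at most $2\bar\Gamma$. Take a shortest-path tree from $o$ for these lengths. For $v\ne o$, let $c_v$ be the weight of the edge above $v$, and put $c_o=1/\bar\Gamma$. Both sums in (6) are at most $3\bar\Gamma$. □

The next lemma lets us pay for the diameter of the sum rather than for the diameters of the pieces.

**Lemma 6.** *Let $p_v^*\in\mathcal K_v$, and let $\phi_v^*$ be the sum of $p_u^*$ over the subtree rooted at $v$. If $D=1$, then*
$$\sum_v\big(\|p_v^*\|^2+\|\phi_v^*\|^2\big)/c_v\le2\kappa.$$

*Proof.* Let $S_1,S_2,\dots$ be disjoint sets of nodes, and put $a_l=\sum_{v\in S_l}p_v^*$. Every piece contains $0$, so each signed sum $\sum_l\pm a_l$ is a difference of two points of $\mathcal K$. Averaging its squared norm over random signs gives $\sum_l\|a_l\|^2\le1$.

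Taking singletons and using $1/c_v\le\kappa$ bounds the contribution of the $p_v^*$ by $\kappa$. For the flows, let $h(v)$ be the sum of $1/c_u$ along the path from $o$ to $v$. Assign to $v$ the interval $[h(v)-1/c_v,h(v))\subset[0,\kappa]$. The nodes whose intervals contain a given number have disjoint subtrees, so their values $\|\phi_v^*\|^2$ sum to at most $1$. Integrating over $[0,\kappa]$ completes the proof. □

Let $y_k$ and $z_k$ be the averages over block $k$ of $\sum_vp_v^t$ and $\phi_o^t$, respectively. Thus $x_k=y_{k-2}$. For the analysis, we continue the updates through block $J+2$.

**Lemma 7.** *For every $x^*\in\mathcal K$,*
$$\kappa\sum_{k=1}^{J+2}\Big(\langle g_{k-2},z_k-x^*\rangle+\langle g_{k+2},y_k-z_k\rangle\Big)\le\frac\kappa\theta+10\theta\kappa(J+2).$$

*Proof.* Write $x^*=\sum_vp_v^*$ and let $w^*=(p^*,\phi^*)$ be as in Lemma 6. Then $Aw^*=0$, $\phi_o^*=x^*$, and $\phi_v^*\in\mathbb B$ for all $v$. Define
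$$\|w\|_\alpha^2=\sum_v(\|p_v\|^2+\|\phi_v\|^2)/\alpha_v,\qquad\|q\|_\beta^2=\sum_v\beta_v\|q_v\|^2.$$
For any $\delta=(\delta_v)_{v\in V}$, with the convention $\delta_{\pi(o)}=0$, we have $\sum_v\alpha_v(\|\delta_v\|^2+\|\delta_{\pi(v)}-\delta_v\|^2)\le\|\delta\|_\beta^2$. Therefore
$$|\langle\delta,Aw\rangle|\le\tfrac12\|\delta\|_\beta^2+\tfrac12\|w\|_\alpha^2.\tag{7}$$

Put $\delta^t=q^t-q^{t-1}$. Let $\bar q_k$ be the price vector equal to $g_{k+2}$ at every node. For $t$ in block $k$, the optimality conditions of the projections give
$$\begin{aligned}&\langle q^{t-1}+\delta^{t-1},Aw^t\rangle+\langle g_{k-2},\phi_o^t-x^*\rangle\\&\qquad\le\tfrac12\big(\|w^{t-1}-w^*\|_\alpha^2-\|w^t-w^*\|_\alpha^2-\|w^t-w^{t-1}\|_\alpha^2\big)\end{aligned}\tag{8}$$
and
$$\langle\bar q_k-q^t,Aw^t\rangle\le\tfrac12\big(\|q^{t-1}-\bar q_k\|_\beta^2-\|q^t-\bar q_k\|_\beta^2-\|\delta^t\|_\beta^2\big).\tag{9}$$
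Since $\sum_v(Aw)_v=\sum_vp_v-\phi_o$, the two left sides add up to
$$\langle g_{k-2},\phi_o^t-x^*\rangle+\Big\langle g_{k+2},\sum_vp_v^t-\phi_o^t\Big\rangle-\langle\delta^t-\delta^{t-1},Aw^t\rangle.$$
Sum over $t\le S=\kappa(J+2)$. Summation by parts gives
$$\sum_{t=1}^S\langle\delta^t-\delta^{t-1},Aw^t\rangle=\langle\delta^S,A(w^S-w^*)\rangle-\sum_{t=1}^{S-1}\langle\delta^t,A(w^{t+1}-w^t)\rangle.$$
By (7), this quantity is absorbed by the negative terms that remain after telescoping (8) and (9). What is left of (8) is at most $\frac12\|w^*\|_\alpha^2\le\kappa/\theta$, by Lemma 6. What is left of (9) is at most $2\sum_v\beta_v\le10\theta\kappa$ for each block. □

**Proof of Theorem 3.** The claim is trivial if $T<\kappa$. Otherwise $\kappa J\le2T$ and $\kappa(J+2)\le4T$. The root's flow moves by at most $4\alpha_o$ per round, so $\|z_{k+2}-z_{k-2}\|\le16\kappa\alpha_o\le64\theta$. In (2), use the decomposition
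$$x_k-x^*=(y_{k-2}-z_{k-2})+(z_{k+2}-x^*)+(z_{k-2}-z_{k+2}).$$
Lemma 7 bounds the total contribution of the first two terms. Hence
$$R_T/n\le\kappa/\theta+40\theta T+128\theta T\le26\sqrt{\kappa T}\le52\sqrt{\bar\Gamma T}.$$

*Rounding, for both algorithms.* Let $\varepsilon=c(nT)^{-3}$. Round each transmitted vector coordinatewise toward zero, with Euclidean error at most $\varepsilon$. These vectors have norm $O(1)$, so $O(d\log(2ndT))$ bits suffice. A summation now gives all nodes the same vector, within $n\varepsilon$ of the true sum. Approximate gradients are projected onto $\mathbb B$. Decisions remain exactly feasible, because they are convex combinations of points of the local pieces.

Using approximate gradients, evaluated at approximate joint decisions, adds $O(n\varepsilon T)$ to (2). In Algorithm 1, the error in the query adds at most $2n\varepsilon\le\sigma^2$ to the right side of (3), which the induction in Lemma 1 tolerates. In Algorithm 2, the rounded price serves as the iterate. Then (8) is unchanged, and (9) gains at most
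$$O(\varepsilon)\sum_v\big(\beta_v+\|(Aw^t)_v\|\big)=O(\varepsilon(T+n)).$$
For small $c$, the bound on $R_T/n$ grows by at most $1$ in either algorithm. □

## 6. Network Size and Topology

We now compare the upper and lower bounds.

**Corollary 1.** *(a) On every connected network, for $T\ge n$,*
$$c\sqrt{\Gamma T}\le\mathcal R_{\rm bit}(G,T)\le53\sqrt{(1+\log_2\Delta)\Gamma T}.$$

*(b) On every connected network, $\mathcal R_{\rm bit}(G,T)\le C(\Delta\min\{n,T\})^{1/4}\sqrt T$. This is tight up to an absolute constant if $T\ge\Delta$ and $N(\Delta)\ge n/(2\Delta)$. On such networks, Algorithm 1 is optimal up to a constant among all $b$-bit algorithms whenever $\Delta\le T\le n$.*

*Proof.* For $T\ge n$ we have $N(r)\le2T/r$. Theorem 2, maximized over $r$, then gives the lower bound in (a). The lower bound in (b) is Theorem 2 with $r=\Delta$. The upper bounds follow from Theorem 1(a), Theorem 3 and (1). □

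The packing condition in (b) holds for complete graphs, for cycles, and for stars whose edges are replaced by paths of equal length. Table 1 lists some consequences.

| Network | One linear step per round | Unlimited local computation |
|---|---|---|
| Complete graph | $\Theta(T^{3/4})$ | $\Theta(\min\{T^{3/4},n^{1/4}\sqrt T\})$ |
| Diameter $O(\log n)$ | $\tilde\Theta(T^{3/4})$ | $\tilde\Theta(\min\{T^{3/4},n^{1/4}\sqrt T\})$ |
| Cycle | $\tilde\Theta(n^{1/4}T^{3/4})$ | $\Theta(\sqrt{nT})$ |

*Table 1.* The values $\mathcal R_{\rm lin}$ and $\mathcal R_{\rm bit}$ for $T\ge\Delta(1+\ln\Delta)$. A tilde hides a factor $O((\log n)^{1/4})$.

The construction of Section 4 also gives a round lower bound for the offline sharing problem.

**Corollary 2.** *Suppose that all learners are given a target $x^*\in\mathcal K$. They exchange $b$-bit messages for $k\ge1$ rounds and then output points $x_i\in\mathcal K_i$. If $d\ge Ck^7\log(2nbk)$, then every randomized protocol on every connected network has an instance with*
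$$\mathbb E\Big\|\sum_ix_i-x^*\Big\|^2\ge cD^2\min\{1/k,\ n/k^2\}.$$

*Proof.* Apply Lemma 4 in round $k+1$, with $r=M=1$, $Q=k+1$ and $m=2\lfloor n/2\rfloor$. The target is $x^*=e_1$. The loss is 2-Lipschitz, so the expected distance to $x^*$ is at least $1/8$. Finally, $D^2=9\varrho^2\le C(k+k^2/n)$. □

On a complete network with real-valued messages, conditional gradient attains $O(D^2/k)$ (Jaggi, 2013). Accelerated projected gradient on the product of the pieces attains $O(nD^2/k^2)$ (Beck & Teboulle, 2009), since the objective is $2n$-smooth and $\sum_i\|x_i\|^2\le D^2$. By Corollary 2, in high dimension no protocol with messages of polynomial length improves on the better of these two rates.

## 7. Conclusion

When the feasible set is a sum of private pieces, size and topology are real obstacles to online learning. With one linear step per round, the diameter multiplies the leading term of the regret. With unlimited local computation, messages of polynomial length and $T\ge n$, the packing numbers determine the regret up to a factor $O(\sqrt{\log2\Delta})$. On complete networks with at least as many learners as rounds, no local computation improves on conditional gradient by more than a constant factor.

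Our lower bounds need high dimension and distinct private pieces. They do not apply to a set that every learner knows. We have not closed the logarithmic gaps in Theorem 1 and Corollary 1(a), and we have not determined $\mathcal R_{\rm bit}$ for every network when $T<n$.
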